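# Counting the Messages Needed to Trace a Privacy/Utility Frontier

Claude

*Autonomous unpublished manuscript*

***Abstract*—A provider holding data $(X,Y)$ releases a message $M$, wanting $I(M;X)$ large and $I(M;Y)$ small. Johnson, Zhao and Chakraborty compute the resulting Pareto frontier over a table of message supports whose size is exponential in $|\mathcal Y|$, although any one point needs only linearly many. We ask whether a single small table can attain *all* points exactly. For binary $X$ it can: $O(|\mathcal Y|)$ supports suffice. For ternary $X$ the worst case is already $2^{\Theta(|\mathcal Y|)}$.**

**The lower bound comes from a simulation theorem. As $\beta$ sweeps a short interval, the minimizer of $I(M;Y)-\beta I(M;X)$ can be made to evaluate any program built from additions, negations and absolute values, writing the signs of the outputs (when bounded away from zero) into the support of one message. It follows that, for ternary $X$, it is NP-hard to decide whether a given message is used for some $\beta$ in a given subinterval of $(1/2,2/3)$. Yet the optimal value for any single such $\beta$ can be computed to any precision in polynomial time.**

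## I. Introduction

Data that supports a wanted inference often supports an unwanted one too. In the model of Chakraborty et al. [2], the data $D$ determines a *whitelisted* variable $X$ and a *blacklisted* variable $Y$. The provider chooses $p(M|D)$ so as to trade the utility $I(M;X)$ against the leakage $I(M;Y)$.

Johnson et al. [1] treat the whole Pareto frontier of this tradeoff. They identify each message with its support, list the admissible supports in a table, and iteratively reweight the table for the chosen weight $\beta$. They name the table's exponential size as the obstacle to scalability.

Almost all of the table is idle at any one point of the frontier, since $|\mathcal D|+1$ messages always suffice. One might therefore hope to prune the table once for a given $p(D)$ and use what remains for every $\beta$. How much of it has to be kept?

**Contributions.** Let $K(p)$ be the size of the smallest table that attains every Pareto-optimal point exactly.

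- If $|\mathcal X|=2$, then $K(p)=O(|\mathcal Y|)$. More generally, $K(p)$ is polynomial in $|\mathcal Y|$ when $|\mathcal X|$ is fixed and each $y$ appears with at most two values of $x$ (Theorem 1).
- If $|\mathcal X|=3$, then $K(p)$ can be as large as $2^{(|\mathcal Y|-12)/33}$. This is tight up to the constant factor in the exponent (Theorem 3).
- If $|\mathcal X|=3$, it is NP-hard to decide whether a given message is needed within a given interval of weights (Theorem 4). The optimal value at each single weight in that interval is nevertheless easy to compute (Proposition 1).

Both negative results follow from Theorem 2, which turns a program into an instance whose optimal solutions run it.

**Related work.** Bounds on the height of the frontier appear in [3], [4], and [3] solves the perfect privacy point for binary $X$. Coban et al. [5] show that it is NP-complete to decide whether perfect privacy permits utility $H(X|Y)$. Bruno and Vaccaro [6] prove that the information bottleneck and the privacy funnel are NP-hard. In those reductions both alphabets grow, and a single point is already hard. Ours keeps $|\mathcal X|=3$, so the difficulty lies in moving along the frontier. We know of no earlier study of $K(p)$.

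Changes of support along information bottleneck curves are studied in [7]. The closest results in spirit are the exponential lower bounds for the regularization paths of support vector machines [8] and the Lasso [9], and the use of an exponential path to solve NP-hard problems in [10]. We borrow two familiar devices: iterated folding (see [11]) and the dual-rail encoding of monotone circuits. Problem 1 below is a form of the entropy duality for convex corners [12]. Proposition 1 uses the fixed-dimension oracle approach of [13].

**Organization.** Sect. II fixes the model. Sect. III describes the optimal messages and proves the positive results. Sect. IV proves the simulation theorem and its consequences. Sect. V discusses their limits.

## II. Preliminaries

**Notation.** An *instance* is a distribution $p(X,Y)$ on finite alphabets with positive marginals. As in [1], we identify the data with the pair, so $\mathcal D=\{(x,y):p(x,y)>0\}$. A *solution* is a conditional distribution $p(M|D)$ with finite $\mathcal M$. It *uses* $m$ if $p(m)>0$, and the *support* of $m$ is then $\{d:p(d|m)>0\}$. Logarithms are natural.

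**Definition 1.** *A family $\mathcal T$ of subsets of $\mathcal D$* covers the frontier *if every Pareto-optimal pair $(I(M;Y),I(M;X))$ is attained by a solution whose used messages all have supports in $\mathcal T$. The least size of such a family is $K(p)$.*

**Definition 2.** *A* word *is a map $m:\mathcal Y\to\mathcal X$ with $(m(y),y)\in\mathcal D$ for all $y$. We identify it with the support $\{(m(y),y):y\in\mathcal Y\}$, and we call the elements of $\mathcal X$* letters.

**The range of weights.** A solution is *optimal for $\beta$* if it minimizes
$$\mathcal L_\beta=I(M;Y)-\beta I(M;X).$$
By time-sharing and the support lemma [14, App. C], the attainable pairs form a compact convex set, and each is attained with at most $|\mathcal D|+1$ messages. Hence each Pareto-optimal pair is optimal for some $\beta\ge0$ or has maximum utility.

The weight $\beta=0$ contributes one Pareto-optimal pair. The weight $\beta=1$ contributes a segment, obtained by time-sharing between its ends. The choice $M=X$ maximizes utility and also attains the bound $\mathcal L_1\ge-H(X|Y)$, so larger weights contribute nothing new. Thus $3(|\mathcal D|+1)$ supports cover every Pareto-optimal pair that is not optimal for some $\beta\in(0,1)$.

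From now on $0<\beta<1$ and $\alpha=1/(1-\beta)$.

## III. Characterizing Optimal Messages

For $b\in\mathbb R_{\ge0}^{\mathcal D}$, extended by zero outside $\mathcal D$, and a word $m$, put
$$s_x(m)=\sum_{y:\,m(y)=x}b(x,y),\qquad v_x(m)=s_x(m)^{\alpha-1}.$$

**Problem 1** (Inst: $p(X,Y),\beta$; Sol: $b$)
$$\max\ \sum_{d}p(d)\log b(d)\qquad\text{s.t. }\ \|s(m)\|_\alpha\le1\ \text{ for all words }m.\tag{P1}$$

The feasible set is convex, closed, contained in $[0,1]^{\mathcal D}$, and contains $p$. So there is a unique optimum $b$, and it is positive on $\mathcal D$. Call $m$ *tight* if its constraint holds with equality at this $b$. For a tight word,
$$q_m(x,y)=b(x,y)\,v_x(m)\,\mathbf 1[m(y)=x]$$
is a probability distribution with $X$-marginal $s_x(m)^\alpha$.

The next lemma is a dual form of the stationarity equation of [1]. For $0<\beta<1$ it also gives their Conditions 2 and 3, with exactly one $x$ for each $y$.

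**Lemma 1.** *Every tight word satisfies*
$$b(m(y),y)\,v_{m(y)}(m)>b(x,y)\,v_x(m)\qquad\text{for all } y\text{ and } x\ne m(y).\tag{1}$$
*A solution is optimal for $\beta$ if and only if the posterior of each used message is $q_m$ for some tight word $m$.*

*Proof:* Inequality (1) is clear if $(x,y)\notin\mathcal D$. Otherwise change $m(y)$ to $x$. By feasibility this does not increase $\sum_{x'}s_{x'}^\alpha$. By strict convexity the first-order change is therefore negative, which is (1).

Up to a constant, $\mathcal L_\beta$ is the average of $\Lambda(q)=\beta H(q_X)-H(q_Y)$ over the posteriors $q$. Given $q$, let $h(y)=\max_x b(x,y)q_X(x)^\beta$, and let $m$ be a word attaining these maxima. By the inequalities of Jensen and Hölder,
$$\begin{aligned}\sum_d q(d)\log b(d)-\Lambda(q)&=\sum_{x,y}q(x,y)\log\frac{b(x,y)q_X(x)^\beta}{q_Y(y)}\\&\le\log\sum_y h(y)=\log\sum_x s_x(m)q_X(x)^\beta\\&\le\log\|s(m)\|_\alpha\le0.\end{aligned}$$
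Equality requires that $m$ be tight, that $q_X(x)=s_x(m)^\alpha$, that $q_Y=h$, and that $q$ be supported on pairs attaining $h$. Since $\alpha\beta=\alpha-1$, (1) then forces $q=q_m$. Conversely, each $q_m$ gives equality.

The average of $\Lambda$ is thus at least $\sum_d p(d)\log b(d)$. The Lagrange conditions for (P1), which is strictly feasible, say that $p$ is a nonnegative combination of the $q_m$ with $m$ tight. Its coefficients must sum to 1, so they define a solution attaining the bound. □

We henceforth name the messages of an optimal solution by their words. Averaging the posteriors gives
$$p(x,y)=b(x,y)\sum_{m:\,m(y)=x}p(m)\,v_x(m).\tag{2}$$
In particular $b\ge p$. Summing (2) over $x$ and using (1) gives
$$p(y)=\sum_m p(m)\max_x b(x,y)v_x(m).\tag{3}$$

**Theorem 1.** *Suppose each $y$ appears with at most two letters. Let $n_{xx'}$ count the $y$ that appear with both $x$ and $x'$. Then*
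$$K(p)\le\prod_{\{x,x'\}}(n_{xx'}+1)+3(|\mathcal D|+1),$$
*where the product is over pairs of distinct letters. In particular, $K(p)=O(|\mathcal Y|)$ when $|\mathcal X|=2$.*

*Proof:* Let $y$ and $y'$ both appear with $x$ and $x'$. Suppose an optimal solution uses a word with $m(y)=x'$ and $m(y')=x$. By (1),
$$\frac{b(x,y)}{b(x',y)}<\frac{v_{x'}(m)}{v_x(m)}<\frac{b(x,y')}{b(x',y')}.$$
By (1) again, every used word sending $y$ to $x$ also sends $y'$ to $x$. Now (2) gives $p(x,y)/p(x',y)<p(x,y')/p(x',y')$.

Sort these $n_{xx'}$ values by $p(x|y)$, an order that does not depend on $\beta$. We have shown that a used word takes the letter $x$ on a final segment, which leaves $n_{xx'}+1$ choices. The remaining weights were handled in Sect. II. □

**Proposition 1.** *Fix $|\mathcal X|$ and $\bar\beta<1$. For rational $p$ and rational $\beta\in(0,\bar\beta]$, the minimum of $\mathcal L_\beta$ can be computed to within $2^{-L}$ in time polynomial in $L$ and the input length.*

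*Proof:* By the proof of Lemma 1 it suffices to solve (P1). For any $b$, the convex hull of the vectors $s(m)$ is a Minkowski sum of $|\mathcal Y|$ simplices in $\mathbb R^{\mathcal X}$. In fixed dimension its vertices can be listed in polynomial time [15]. A norm is maximized at a vertex, so we have a weak membership oracle.

Add the constraints $b\ge p/4$. The feasible set still contains the optimum and the box $p/4\le b\le p$, and the objective is now Lipschitz. The ellipsoid method for convex bodies with such an oracle and a known interior ball [16, Sect. 4.3] completes the proof. □

## IV. Programming the Pareto Frontier

A *program* is a list of functions of $\tau\in[-1,1]$. The first is $\tau$ itself. Each later one is $-F$, $F+c$, $F+F'$ or $|F|$, where $F,F'$ are earlier functions and $c$ is rational. The *cost* is the number of steps of the last two kinds. Some of the functions are designated as *outputs*.

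**Theorem 2.** *Given a program of cost $k$ with outputs $F_1,\dots,F_n$, and a rational $\lambda\in(0,1]$, one can construct in polynomial time:*

- *a rational instance with $\mathcal X=\{1,2,3\}$ and $|\mathcal Y|=32k+n+44$;*
- *values $o_1,\dots,o_n\in\mathcal Y$, and a map $e$ from the rest of $\mathcal Y$ to $\mathcal X$.*

*For these there are an interval $J\subset(1/2,2/3)$ and a continuous bijection $\tau:J\to[-1,1]$ with the following property. Suppose $\beta\in J$ and $|F_i(\tau(\beta))|\ge\lambda$ for all $i$. Then every solution optimal for $\beta$ uses exactly one word extending $e$. That word sends $o_i$ to 1 if $F_i(\tau(\beta))>0$, and to 2 otherwise.*

The idea is to give the values of $Y$ rapidly decreasing probabilities. Condition (1) then forces each value to split the used words according to their letters on earlier values. The sizes of the pieces carry the computation. We first derive the splitting rules and then assemble them.

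**The instance.** Let $\mathcal Y=\{h_1,h_2,h_3,y_0,y_1,\dots,y_N\}$. For $i\ge1$ put $p(y_i)=\eta^i$, and share the remaining probability equally among the other four values. Given $h_x$ we have $X=x$. Given $y_0$, $X$ is uniform. Given $y_i$, $X$ has a distribution $r=r^i$, to be chosen later, of one of two kinds:

- *regular*: $r_1,r_2\ge0.405$ and $r_3\ge0.005$;
- *seed*: $r_3\in\{0.05,0.1\}$ and $r_u=1-r_3$ for one $u\in\{1,2\}$.

We say that a word *takes* the letter $m_i=m(y_i)$ at *level* $i$.

Reparametrize $\beta$ by $\rho>1$, and then by $t$, through
$$\frac{\beta}{1-\beta}=\frac{\log\rho}{\log\frac{4\rho+2}{3\rho}},\qquad \frac{2+\rho}{1+2\rho}=\frac45+t.\tag{4}$$
Both changes of variable are strictly monotone. We consider only $|t|\le10^{-4}$, where $\rho\approx2$ and $\beta\approx0.576$. Throughout, $\eta$ is below a sufficiently small absolute constant, $\omega=\eta^{1/4}$, and all implied constants are absolute.

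Fix an optimal solution. Define the *mass* of a used word by
$$\mu(m)=\frac{3p(m)}{1+2\rho}\cdot\begin{cases}1&\text{if }m_0=3,\\ \rho&\text{otherwise.}\end{cases}$$
At a level $i\ge1$, let $R_x$ be the total mass of the words taking $x$.

**Lemma 2.**

*a) We have $1/5\le s_x(m)\le1$, and $b(x,y_i)=\Theta(\eta^i)$ for every $(x,y_i)\in\mathcal D$.*

*b) Up to $O(\omega)$, the words with $m_0=1,2,3$ have total masses $\frac25-\frac t3,\ \frac25-\frac t3,\ \frac15+\frac{2t}3$.*

*c) At a regular level, $R_x=r_x+O(\omega)$ for all $x$.*

*d) At a seed level, $R_3=(\frac45+t)r_3+O(\omega)$.*

*Proof:* a) The lower bounds follow from $b\ge p$, since $s_x(m)\ge b(x,h_x)$. Hence $v_x(m)=\Theta(1)$, and (3) gives $b(x,y)=O(p(y))$.

b) First consider the four-valued instance obtained when $\eta=0$. Put
$$b^*(x,h_x)=b_0,\qquad b^*(x,y_0)=b_0\frac{\rho+2}{3\rho},$$
where $b_0$ makes its three words tight. By (4), $v_x(m)$ equals $\rho b_0^{\alpha-1}$ if $x=m_0$, and $b_0^{\alpha-1}$ otherwise. The average of the three $q_m$ therefore gives $b_0^\alpha(\rho+2)/3$ to each $(x,h_x)$ and a third of that to each $(x,y_0)$. This average equals $p$, so $b^*$ meets the Lagrange conditions and solves (P1).

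Now let $\eta>0$, and let $\bar b$ be the restriction of the optimum $b$ to these six pairs. It is feasible for the four-valued instance. In the other direction, extend $(1-2\eta)b^*$ by the value $\eta^i$ on the pairs $(x,y_i)$, $i\ge1$. By the triangle inequality this is feasible for the full instance. Comparing it with $b$, and using $b\le1$, shows that $\bar b$ is within $O(\eta\log(1/\eta))$ of optimal for the four-valued instance. That objective is strongly concave on $(0,1]^6$, so $\bar b=b^*+O(\eta^{1/3})$.

By (2) at $y_0$, each value of $m_0$ then has probability $1/3+O(\omega)$. This proves b), since $\rho/(1+2\rho)=\frac25-\frac t3$.

The estimate for $\bar b$ also gives, at each level $i\ge1$, numbers $c_x=O(1)$ such that
$$b(x,y_i)v_x(m)=\eta^ic_xV_x(m_0)\bigl(1+O(\eta^{1/3})\bigr),$$
where $V(1)=(\rho,1,1/\rho)$, $V(2)=(1,\rho,1/\rho)$ and $V(3)=(1,1,1)$. By (1), a used word takes the letter maximizing this expression.

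c) Suppose the least $c_x$ is below $1-\omega$ times the largest. Then no word with $m_0=3$ takes $x$.

If $x=3$, no other word takes it either, contradicting $r_3>0$. If $x\ne3$, only words with $m_0=x$ can take it, so (2) gives $r_x\le\rho c_x/3+O(\omega)$. Also (3) gives $c_x(1+2\rho)/3\le1+O(\omega)$. Hence $r_x\le\frac25-\frac t3+O(\omega)<0.405$, again a contradiction.

So the $c_x$ agree up to $O(\omega)$, and each word with $m_0\ne3$ takes $m_0$. Now (3) gives $c_x=3/(1+2\rho)+O(\omega)$, and (2) gives the claim.

d) If $c_3<(1-\omega)c_u$, no word takes 3, which is impossible. If $c_u<(1-\omega)c_3$, all words with $m_0=3$ take 3. Then (2) gives $r_u\le(1+\rho)r_3+O(\omega)$, contradicting $r_u\ge0.9$.

So $c_u=c_3+O(\omega)$, and each word with $m_0\ne3$ takes $u$. Now (3) gives $c_3=3/(2+\rho)+O(\omega)$, and (2) gives $R_3=r_3(2+\rho)/(1+2\rho)+O(\omega)$. □

**Splitting rules.** Fix a sequence of letters $e_0=3,e_1,e_2,\dots$, called the *spine*. Let $A_l$ be the set of used words that agree with it on levels $0,\dots,l$. The used words that first leave it at level $l$, by taking $x$, form a *class* of *type* $(x,e_l)$ at level $l$.

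Consider a level $i\ge1$. The used words are partitioned into $A_{i-1}$ and the classes at levels below $i$. Counting only these classes, define:

- $a_x^{\le j}$, the mass of the classes of type $(x,\cdot)$ at levels at most $j$, and $a_x=a_x^{\le i-1}$;
- $a_{zu}^{>j}$, the mass of the classes of type $(z,u)$ at levels greater than $j$;
- $\ell=\mu(A_{i-1})$, and $\pi_x$, the mass of the words in $A_{i-1}$ that take $x$ at level $i$.

**Lemma 3.** *Suppose $\ell>0$.*

*a) (Center cut.) If $R_x>a_x$ for all $x$, then $\pi_x=R_x-a_x$ for all $x$.*

*b) (Threshold cut.) Let $(x,u,z)$ be an ordering of the letters, and let $j<i$ have $e_j=x$. Suppose either that $j=0$ and $r_z=0$, or that $j\ge1$, level $i$ is regular, and $a_z^{\le j-1}<R_z<a_z^{\le j}$. Then $\pi_z=0$ and*
$$\pi_x=\min\{\ell,\max\{0,\theta\}\},\qquad\text{where }\ \theta=R_x-a_x-a_{zu}^{>j}.\tag{5}$$

*Proof:* Choose any $m^*\in A_{i-1}$. For each letter $w$ put
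$$\kappa_w=\log\bigl(b(w,y_i)v_w(m^*)\bigr),\qquad \xi_w(m)=\log\frac{v_w(m)}{v_w(m^*)}.$$
By (1), a used word takes the unique maximizer of $\kappa_w+\xi_w(m)$. Lemma 2a gives two facts for $l<i$:

(i) On $A_l$, all $\xi_w$ are $O(\eta^{l+1})$.

(ii) On a class of type $(w,w')$ at level $l$, with third letter $w''$, we have $\xi_w>\xi_{w''}>\xi_{w'}$, and both gaps are $\Omega(\eta^l)$.

Indeed, relative to $m^*$, leaving the spine at level $l$ adds $b(w,y_l)$ to $s_w$ and removes $b(w',y_l)$ from $s_{w'}$. All later levels together contribute $O(\eta^{l+1})$.

a) Suppose $\max\kappa-\min\kappa>\eta^{i-1/2}$, and let $x$ minimize $\kappa$. By (i), no word of $A_{i-1}$ takes $x$. Any word taking $x$ has $\xi_x$ as its largest coordinate, so by (ii) its type is $(x,\cdot)$. Thus $R_x\le a_x$, a contradiction.

Hence $\max\kappa-\min\kappa\le\eta^{i-1/2}$. By (ii), every class of type $(w,\cdot)$ takes $w$, so $R_w=a_w+\pi_w$.

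b) We first show that no word of $A_j$ takes $z$. This is clear if $r_z=0$. Otherwise $\max\kappa-\kappa_z>\eta^{j+1/2}$, for if not, (ii) would make all classes of type $(z,\cdot)$ at levels at most $j$ take $z$, giving $R_z\ge a_z^{\le j}$. The assertion now follows from (i). In particular $\pi_z=0$.

Let $U$ be the union of the classes of type $(x,\cdot)$ and the classes of type $(z,u)$ at levels greater than $j$. Then $\theta=R_x-\mu(U)$.

Suppose $\pi_x>0$, and choose an $m^*$ that takes $x$. Then $\kappa_x$ is largest. By (ii) and the first paragraph, all of $U$ takes $x$. Hence $\theta\ge\pi_x$.

Suppose $\pi_x<\ell$, and choose an $m^*$ that takes $u$. Then $\kappa_u$ is largest. By (ii), no word of type $(u,\cdot)$ or $(z,x)$ takes $x$. The only other classes outside $U$ have type $(z,u)$ and level less than $j$, because $e_j=x$. If a word in one of them took $x$, then (ii) would give
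$$\kappa_u-\kappa_z>\kappa_x-\kappa_z=\Omega(\eta^{j-1}).$$
By (i) and (ii), only classes of type $(z,\cdot)$ at levels less than $j$ could then take $z$. This contradicts $R_z>a_z^{\le j-1}$. So only words in $U\cup A_{i-1}$ take $x$, and $\theta\le\pi_x$.

These two implications together give (5). □

*Proof of Theorem 2:* Let $N=32k+n+40$. Use the triangle inequality to find an integer $B\ge1$ bounding the absolute value of every function in the program. Set
$$\delta=\frac1{1000N},\qquad\epsilon=\frac{\delta}{8B},\qquad\tau=\frac{t}{10\epsilon}.$$
Let $J$ be the set of $\beta$ with $|\tau|\le1$. On $J$ we have $|t|\le10^{-4}$.

We choose the $r^i$ and the spine using *ideal masses*. These are the functions of $\tau$ produced by Lemmas 2 and 3 when the $O(\omega)$ terms are dropped. The errors are bounded in the last step. Below, "constant" means independent of $\tau$, and arithmetic on letters is modulo 3.

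*Step 1: prologue.* Levels 1, 2, 3 are center cuts with spine letters 3, 1, 2 and distributions
$$(0.41,0.41,0.18),\qquad(0.57,0.42,0.01),\qquad(0.42,0.56,0.02).$$
The two classes at level 1 have mass $0.01+t/3$, and the four at levels 2 and 3 have mass $0.01$. Afterwards $(a_1,a_2,a_3)=(0.42,0.42,0.02)$ and $\ell=0.14$.

*Step 2: blocks and stacks.* A *block* consists of four levels. The first is a threshold cut $(x,u,z)$ with spine letter $u$. The other three are center cuts with spine letters $z,x,u$, in that order. In each center cut, for the two letters $w$ other than the spine letter, we set $r_w$ to $\delta$ plus the value of $a_w$ at $\tau=0$.

Suppose the $a_w$ are constant before the block, and that the threshold cut removes a mass $\pi=\pi_x$ varying by at most $\delta/4$. That cut creates a class of type $(x,u)$ with mass $\pi$. The first center cut creates a class of type $(x,z)$ with mass $\mathrm{const}-\pi$, which lies in $[3\delta/4,5\delta/4]$. The other five classes created by the center cuts have mass $\delta$. Thus the $a_w$ are again constant after the block.

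Say that the block *pushes $G$ on stack $x$* if it adds $\mathrm{const}+\epsilon G$ to type $(x,x-1)$ and $\mathrm{const}-\epsilon G$ to type $(x,x+1)$. Pushed functions matter only up to additive constants. The block pushes $\pi/\epsilon$ if $u=x-1$, and $-\pi/\epsilon$ if $u=x+1$.

Call $F$ *readable on stack $z$* if there is a block or prologue $P$ such that the pushes on stack $z$ after $P$ sum to $F+\mathrm{const}$.

*Step 3: gates.* Let $F$ be readable on stack $z$ through $P$, with $|F|\le B$, and let $x\ne z$. Take as $j$ the center cut of $P$ whose spine letter is $x$. Then $a_z^{\le j}$ is constant, and so are the classes of $P$ after level $j$.

Start a new block with the threshold cut $(x,u,z)$ and $r_z=a_z^{\le j}-\delta/2$. The inequalities of Lemma 3b hold with margin at least $\delta/4$. By the definition of a push,
$$\theta=\begin{cases}c-\epsilon F&\text{if }x=z+1,\\ c+\epsilon F&\text{if }x=z-1,\end{cases}\tag{6}$$
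where we control the constant $c$ through $r_x$. Two choices of $c$ give our gates.

- If $c=\delta/8$, then $0\le\theta\le\delta/4$, and the block *copies* $F$ to stack $x$.
- If $c=0$, the block pushes $\min(F,0)$ when $x=z+1$, and $\max(F,0)$ when $x=z-1$.

Here we use $\ell\ge\delta/4$, which is checked in Step 7.

Call $F$ *stored* if both $F$ and $-F$ are readable on stack 3. Suppose $G$ is readable on one of stacks 1 and 2, and $-G$ on the other. Four copies push $G,-G,-G,G$ on stack 3. The last push is $G$ and the last three sum to $-G$, so $G$ is now stored. All four sum to zero, so everything stored earlier remains stored.

*Step 4: input.* Directly after the prologue we place nine blocks.

1. One block starts with the seed $r=(0,0.95,0.05)$, using $(x,u,z)=(3,2,1)$ and $j=0$. By Lemma 2d, $\theta=0.01+t/20$. It pushes $\tau/2$ on stack 3.
2. Two blocks copy this to stack 1, making $\tau$ readable there.
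3. One block starts with the seed $r=(0.9,0,0.1)$, using $(x,u,z)=(3,1,2)$ and $j=0$. Nothing has been pushed on stack 2, so $a_{21}^{>0}$ is constant. Hence $\theta=c+t/10$ for a constant $c\in[0.0375,0.04]$. It pushes $-\tau$ on stack 3.
4. One block copies $-\tau$ to stack 2.
5. Four blocks store $\tau$.

*Step 5: running the program.* If $F$ is stored, then so are $-F$ and $F+c$.

For $F+F'$, copy $F$ and $F'$ to stack 2, and copy $-F$ and $-F'$ to stack 1. For $|F|$, push $\max(F,0)$ and $\max(-F,0)$ on stack 2, and push $\min(F,0)$ and $\min(-F,0)$ on stack 1.

In both cases the result is readable on stack 2 and its negative on stack 1, so four more blocks store it. The program thus takes $32k$ levels.

*Step 6: output.* Add a center cut with spine letter 3 and $r_w=a_w+(\ell-\epsilon\lambda)/2$ for $w=1,2$. Its classes are constant, and it leaves $\ell=\epsilon\lambda$. The spine so far, together with $e(h_x)=x$, defines $e$.

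The last $n$ levels are $o_1,\dots,o_n$. For $o_i$ use the threshold cut $(1,2,3)$ of Step 3, reading $-F_i$ on stack 3, with $c=\epsilon\lambda/2$. By (6),
$$\theta=\epsilon(F_i+\lambda/2).$$
If $F_i\ge\lambda$, then $\theta\ge\ell+\epsilon\lambda/2$, and all words on the spine take 1. If $F_i\le-\lambda$, then $\theta\le-\epsilon\lambda/2$, and they all take 2. We continue the spine with that letter. The new classes are empty, so later outputs are unaffected.

The number of levels is $3+36+32k+1+n=N$.

*Step 7: validity and errors.* Between the prologue and Step 6, each level other than the two seeds removes at most $5\delta/2$ from the spine. These levels remove at most $0.0025$ in total, and the seeds remove less than $0.051$. So $\ell\ge0.08$ until Step 6. In particular, the upper limit in (5) is not reached there, and every center cut meets the hypothesis of Lemma 3a.

All center cuts are regular, by Step 1 and because the $a_w$ never decrease. A threshold cut other than a seed has $|\theta|\le\delta/4$, and $a_z^{\le j}+a_{zu}^{>j}\le a_z$. Hence
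$$r_x\ge a_x-\delta/4,\qquad r_u\ge a_u-\delta/4,\qquad r_z=a_z^{\le j}-\delta/2.$$
Since $a_z^{\le j}\ge0.41$ for $z\ne3$ and $a_3^{\le j}\ge0.01$ for $z=3$, these levels are regular too.

Every inequality required by Lemma 3 or Step 6 holds for the ideal masses with margin at least $\epsilon\lambda/2$. Let $E_i$ be the sum of the absolute differences between true and ideal masses, taken over $A_i$ and all classes at levels at most $i$. Lemma 2b gives $E_0=O(\omega)$.

As long as those inequalities hold for the true masses, Lemmas 2 and 3 bound the error in each $\pi_x$ by $2E_{i-1}+O(\omega)$. Thus $E_i\le7E_{i-1}+O(\omega)$, and all errors are $O(7^N\omega)$. Choose $\eta$ to be a power of $1/2$ that makes this bound less than $\epsilon\lambda/10$. By induction the inequalities hold for the true masses at every level.

Equation (5) is exact, so the conclusions of Step 6 hold exactly. The used words extending $e$ have positive total mass, and they all take the stated letters at $o_1,\dots,o_n$. There is therefore exactly one.

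Finally, $\log(1/\eta)=O(N+\log(B/\lambda))$ suffices. Each $r^i$ is found by evaluating the program and the ideal masses at $\tau=0$. So the construction takes polynomial time. □

**Theorem 3.** *For every $n\ge1$ there is an instance with $|\mathcal X|=3$, $|\mathcal Y|=33n+12$ and $K(p)\ge2^n$. Every instance with $|\mathcal X|=3$ has $K(p)\le3^{|\mathcal Y|}+9|\mathcal Y|+3$.*

*Proof:* The upper bound follows from Lemma 1 and Sect. II by counting all words.

For the lower bound, apply Theorem 2 with $\lambda=2^{-n}$ to the program
$$F_1=\tau,\qquad F_{i+1}=|F_i|-2^{-i}\quad(1\le i<n),\tag{7}$$
which has cost $n-1$. Given signs $\zeta\in\{\pm1\}^n$, define $\tau_{n+1}=0$ and $\tau_i=\zeta_i(\tau_{i+1}+2^{-i})$. Downward induction gives
$$2^{-n}\le\zeta_i\tau_i\le2^{1-i}-2^{-n},$$
and $F_i(\tau_1)=\tau_i$ for all $i$.

At the weight $\beta$ with $\tau(\beta)=\tau_1$, every optimal solution therefore uses the word that spells $\zeta$. The pair attained by such a solution is Pareto-optimal, and any other solution attaining it is also optimal for $\beta$. So every family covering the frontier contains all $2^n$ of these words. □

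**Theorem 4.** *Given a rational instance with $|\mathcal X|=3$, a word $m$, and an interval $[\beta_1,\beta_2]\subset(1/2,2/3)$ with rational ends, it is NP-hard to distinguish between the following cases:*

*a) for some $\beta$ in the interval, every optimal solution uses $m$;*

*b) for every $\beta$ in the interval, no optimal solution uses $m$.*

*Proof:* Take a CNF formula on $n$ variables. Represent its literals by the functions $\pm F_i$ of (7). Combine the literals of each clause using $F+F'+|F-F'|=2\max(F,F')$. Combine the clauses using $F+F'-|F-F'|=2\min(F,F')$. Call the result $G$.

If the formula is satisfiable, the preceding proof gives a point with $|\tau|\le1-2^{-n}$ at which $G\ge2^{-n}$. Conversely, if $G(\tau)>0$, then each clause contains a literal whose function is positive at $\tau$, which yields a satisfying assignment. So $G\le0$ everywhere for an unsatisfiable formula.

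Apply Theorem 2 with $\lambda=2^{-n-1}$ and the single output $G-\lambda$. Let $m$ extend $e$ by the letter 1. Choose $[\beta_1,\beta_2]\subseteq J$ to contain all weights with $|\tau|\le1-2^{-n}$. By (4), $\beta$ is an explicit function of $t$ with derivative bounded away from zero, so suitable rational ends can be computed in polynomial time. Satisfiable formulas give case a), and unsatisfiable ones give case b). □

## V. Discussion

For a binary whitelist, the table of [1] can be pruned to linear size for the whole frontier. A third whitelisted value makes exponential size unavoidable in the worst case. Any method that lists exact solutions along the entire frontier must then produce exponentially many messages.

**Approximation.** Our lower bound concerns exact optimality, and its instances have probabilities as small as $2^{-\Theta(n^2)}$. Some demand for high precision is necessary. Choose Pareto-optimal points whose utilities are $\Delta$ apart, starting from perfect privacy. Their solutions use at most $(|\mathcal D|+1)(H(X)/\Delta+1)$ supports in all. They match every point of the frontier with no extra leakage and a utility loss of at most $\Delta$.

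**Open problems.** We have not optimized the constant 33, and the true growth rate of $K(p)$ for ternary $X$ is unknown. We also do not know whether Theorem 4 remains true when the interval is all of $(0,1)$, or whether $K(p)$ becomes polynomial for ternary $X$ after a small random perturbation of $p$.
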